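# On the sharp tail condition for universality of the product $B^{-1}X$ of real random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be a real $m\times m$ matrix of independent copies of a variable $\xi$ with mean 0 and variance 1, whose law has a nonzero absolutely continuous part. Let $X$ be an independent $m\times n$ matrix with i.i.d. entries of mean 0 and variance 1. For fixed $n$ and $m\to\infty$, we determine exactly when the law of the whole matrix $B^{-1}X$ approaches, in total variation, the matrix variate $t$-distribution known from rotationally invariant ensembles. For $n\ne6$ the condition is $t^{p}\,\mathbb P(|\xi|>t)\to0$, with $p=\max\{3,\,4n/(n+2)\}$. For $n=6$ it is an integral test. We apply the result to the joint distribution of all the unknowns of a random linear system.

## 1. Introduction

This paper asks how heavy the tails of independent entries may be before the product $Z=B^{-1}X$ loses its universal distribution.

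A single entry of $Z$ is a good place to start. Let $y$ be a unit vector orthogonal to every column of the $m\times m$ matrix $B$ except the $i$-th column $B_i$. If $X_p$ is the $p$-th column of the $m\times n$ matrix $X$, then $BZ=X$ gives
$$Z_{ip}=\frac{y\cdot X_p}{y\cdot B_i}.\tag{1.1}$$
When no coordinate of $y$ is large, the central limit theorem makes this ratio nearly Cauchy. This is Girko's arctangent law, which is known under Lindeberg's condition [3].

For the whole matrix, Feinberg [1] proved that if $A=(B,X)$ has a density $f(\operatorname{tr}AA^T)$, then $Z$ has the density
$$P(Z)=C_{m,n}\,[\det(1+ZZ^T)]^{-(m+n)/2},\tag{1.2}$$
whatever $f$ is. Phillips [2] had obtained the same law for spherical matrices. The only such ensembles with independent entries are Gaussian. We shall find when (1.2) survives for other independent entries, as an approximation valid uniformly over all events involving the $mn$ entries of $Z$.

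The answer can be guessed from (1.1). An entry of size $r\sqrt m$ in $B_i$ shortens the $i$-th row of $Z$ by a factor of about $r$. There are about $m^2\,\mathbb P(|\xi|>r\sqrt m)$ such entries. Under (1.2), about $mr^{-n}$ rows are that short anyway, and their number fluctuates by $(mr^{-n})^{1/2}$. The large entries should therefore go unnoticed when
$$m^2\,\mathbb P(|\xi|>r\sqrt m)\ll (mr^{-n})^{1/2},\qquad 1\le r\le m^{1/n}.$$
The two ends of this range give the exponents $3$ and $4n/(n+2)$, which cross at $n=6$. This count, reminiscent of the detection of sparse mixtures [8], is only a heuristic. Sections 2 and 3 prove the exact criterion.

The closest earlier work on independent entries is that of Nguyen and Vu [4]. For subgaussian entries they show that $m^c$ coordinates of the normal vector of a random hyperplane are jointly asymptotically normal, for a small $c>0$. This corresponds to $n=1$. Lytova and Tikhomirov [5] give sharp bounds on the small coordinates of that vector, also for subgaussian entries. Eigenvalues of square complex ratios are treated in [6, 7]. These works concern particular statistics. Our criterion concerns the entire law, and is both necessary and sufficient.

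## 2. The asymptotic distribution of $B^{-1}X$ for independent real entries

Fix $n\ge1$. Call a family of laws on $\mathbb R$ *admissible* if its members have mean 0 and variance 1, and $\sup_\mu\int_{|s|>t}s^2\mu(ds)\to0$ as $t\to\infty$. We assume the following.

- The entries of $A=(B,X)$ are independent.
- The entries of $B$ are copies of a fixed variable $\xi$ with mean 0 and variance 1, whose law $\nu$ has a nonzero absolutely continuous part.
- The laws of the entries of $X$, which may depend on $m$, belong to a fixed admissible family $\mathcal U$.

Put $F(t)=\mathbb P(|\xi|>t)$. Let $\Delta_m$ be the total variation distance between the law of $Z$ and (1.2), where $Z$ takes a dummy value if $B$ is singular.

**Theorem 2.1.** *Under these assumptions, $\Delta_m\to0$ as $m\to\infty$ if and only if, as $t\to\infty$,*
$$\begin{cases}t^3F(t)\to0, & \text{when } 1\le n\le5,\\[2pt] \displaystyle\int_t^{t^2}s^5F(s)^2\,ds\to0, & \text{when } n=6,\\[2pt] t^{4n/(n+2)}F(t)\to0, & \text{when } n\ge7.\end{cases}\tag{$\mathrm T_n$}$$

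**Remark 2.1.** Every $(\mathrm T_n)$ implies $(\mathrm T_1)$. A finite third moment suffices for $n\le6$, and a finite fourth moment suffices for every $n$. The tail $F(t)\sim t^{-3}(\log t)^{-1/2}$ satisfies $(\mathrm T_5)$ but not $(\mathrm T_6)$.

**Remark 2.2.** Some continuity assumption is needed, since $\Delta_m=1$ when all entries are discrete. However, $\nu$ may have atoms and $X$ may be discrete. We do not treat complex entries or growing $n$.

**Remark 2.3.** Let $K=\ker A$, with a dummy value if $\operatorname{rank}A<m$. When $B$ is invertible, $K$ is spanned by the columns of $\binom{-Z}{1}$. This chart covers the Grassmannian up to a null set. By the Gaussian case of [1], it carries (1.2) to the uniform law. Hence $\Delta_m$ is also the distance from $K$ to a uniformly distributed $n$-dimensional subspace.

Throughout, $N=m+n$ is large, $d=n+1$, and $\alpha,\beta$ range over $1,\dots,N$. For a matrix $w$ with $N$ rows, $w_\alpha$ is its $\alpha$-th row, regarded as a vector. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The norm $\|\psi\|_{(k)}$ is the sum of the $L^1$ norms of the derivatives of $\psi$ of orders $0,\dots,k$. Positive constants $c,C$ do not depend on $N$. A random quantity is $O_*(a)$ if, for every $p<\infty$, its $L^p$ norm is at most $C_pa$ for large $N$, uniformly in any indices.

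We prove sufficiency in this section, after six lemmas. The first three reduce the problem to entries with a Gaussian component. Lemma 2.1 adapts the test projections and averaging of [4, 5] to finite variance.

**Lemma 2.1.** *Let $A'$ be an $(m-1)\times N$ matrix with independent entries whose laws lie in a fixed admissible family. Suppose its first $m$ columns are identically distributed. The orthogonal projection $\mathsf P$ onto $\ker A'$ satisfies*
$$\mathbb P(N\mathsf P_{\alpha\alpha}>t^2)\le Ce^{-ct}\qquad(t>0).$$

*Proof.* We need a small ball bound of a known type [9]. If $\zeta$ has independent coordinates with laws in the family, and $Q$ is an orthogonal projection of rank $r$, then
$$\mathbb P(|Q\zeta|\le c_0\sqrt r)\le Ce^{-cr}.\tag{2.1}$$
Indeed, take an independent copy $\zeta'$. The coordinates of $\zeta-\zeta'$ are independent signs times their moduli $h_i$. Admissibility gives constants $L,p>0$ with $\mathbb P(1\le h_i\le L)\ge p$. Let $I=\{i:1\le h_i\le L\}$. By Chernoff's bound, $\sum_{i\in I}Q_{ii}\ge pr/2$ with probability at least $1-e^{-cr}$.

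On this event, condition on everything but the signs in $I$. Then $|Q(\zeta-\zeta')|$ is a convex $L$-Lipschitz function of these signs, with second moment at least $pr/2$. By Talagrand's inequality [10], such a function deviates from its median by more than $s$ with probability at most $4e^{-cs^2/L^2}$. Hence $\mathbb P(|Q(\zeta-\zeta')|\le2c_0\sqrt r)\le Ce^{-cr}$ for small $c_0$. This bounds the square of the probability in (2.1).

We may now assume $C\le t\le\sqrt N$. Put $k=\lfloor c_0t/16\rfloor$ and fix a set $S\subset\{1,\dots,m\}\setminus\{\alpha\}$ of size $k$. On the event $\{N\mathsf P_{\alpha\alpha}>t^2\}$, the unit null vector $y=\mathsf Pe_\alpha/|\mathsf Pe_\alpha|$ has $y_\alpha>t/\sqrt N$. Since $\sum_\beta|y_\beta|\le\sqrt N$, exchangeability and Markov's inequality show that
$$\sum_{\beta\in S}|y_\beta|\le 4k/\sqrt N\tag{2.2}$$
with conditional probability at least $1/2$.

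Let $\zeta_\beta$ be the columns of $A'$. Using only the columns outside $S\cup\{\alpha\}$, choose a subspace $V$ of dimension $k-n$ orthogonal to them. Call $\zeta_\beta$, $\beta\in S$, *long* if its projection on $V$ has norm above $2\sqrt k$. Given $V$, these events are independent and have probability at most $1/4$. So at most $k/2$ columns are long, except with probability $e^{-ck}$.

In that case the projection $Q$ onto the part of $V$ orthogonal to the long columns has rank at least $k/4$. It is independent of $\zeta_\alpha$. Applying $Q$ to $A'y=0$ and using (2.2) gives $|Q\zeta_\alpha|\le8k^{3/2}/t\le c_0\sqrt{k/4}$. Now use (2.1). ∎

**Lemma 2.2.** *Fix $p_0>0$ and a law $\mu_0$ with bounded density and bounded support. Let $\zeta_1,\dots,\zeta_N$ be independent real variables, all but at most $d$ of which have laws dominating $p_0\mu_0$. Let $W$ be an $N\times d$ matrix with $W^TW=1$ and $\max_\alpha|W_\alpha|\le N^{-1/4}$. Then the law of $\sum\zeta_\alpha W_\alpha$ is within $CN^{-3}$, in total variation, of a density $\psi$ with $\|\psi\|_{(5)}\le C$.*

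*Proof.* Realize each nonexceptional $\zeta_\alpha$ as drawn from $\mu_0$ with probability $p_0$, and let $I$ be the set of indices so drawn. Since $\sum|W_\alpha|^4\le dN^{-1/2}$, Hoeffding's inequality gives $\sum_{\alpha\in I}W_\alpha W_\alpha^T\ge p_0/2$ with probability at least $1-Ce^{-c\sqrt N}$. Convolution with a probability measure and mixing do not increase the norms involved. It therefore suffices to treat the sum over one such $I$, with $\mu_0$ centered. Let $f$ be its density.

We have $|\hat\mu_0(s)|\le e^{-c\min(s^2,1)}$ and
$$\min\{(W_\alpha\cdot t)^2,1\}\ge(W_\alpha\cdot t)^2\min\{1,\sqrt N/|t|^2\}.$$
Thus $|\hat f(t)|\le\exp(-c\min\{|t|^2,\sqrt N\})$, and the bound remains true if any $d$ factors of $\hat f$ are omitted. By the Cauchy–Binet formula, some $d$ rows in $I$ have determinant at least $cN^{-d/2}$ in modulus. Plancherel's theorem, applied to those factors, gives
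$$\int_{|t|>N^{1/4}}|\hat f|^2\le CN^{d/2}e^{-c\sqrt N}.$$

Let $\psi$ be $f$ convolved with a smooth compactly supported mollifier at scale $N^{-d-3}$. The two Fourier bounds show that $\|f-\psi\|_{L^2}\le CN^{-d-3}$, and that each derivative of $\psi$ is bounded uniformly in $N$. Both functions are supported in a ball of radius $C\sqrt N$, so $\|f-\psi\|_{L^1}\le CN^{-3}$.

By Hoeffding's inequality, $\psi$ has mass at most $Ce^{-c|z|^2}$ on the unit cube centered at $z$. Apply the interpolation inequality $\|\psi\|_{(5)}\le C\|\psi\|_{(0)}^{1/6}\|\psi\|_{(6)}^{5/6}$ on each unit cube and sum. ∎

The next lemma uses Lindeberg's replacement method, together with the familiar device of matching moments to a law with a Gaussian component (see [11]).

**Lemma 2.3.** *There are $\sigma\in(0,1)$ and a variable $\xi'$, with mean 0 and variance $1-\sigma^2$, whose law agrees with $\nu$ outside a bounded interval and has the following property. Let $\tilde\nu$ be the law of $\xi'+\sigma g$, with $g$ an independent standard normal variable. Giving every entry of $A$ the law $\tilde\nu$ changes the law of $K$ by $o(1)$ in total variation.*

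*Proof.* Let $\gamma_\sigma$ be the law of $\sigma g$. Restrict $\nu$ to a bounded interval on which it has infinite support. Multiply this restriction by a polynomial of degree at most four, to obtain a signed measure $\mu_1$ such that the moments of $\gamma_\sigma*\mu_1$ of orders $0,\dots,4$ are
$$0,\quad 0,\quad -\sigma^2,\quad 0,\quad -6\sigma^2-3\sigma^4.$$
The Gram matrix of $1,s,\dots,s^4$ is invertible, so this is possible, with coefficients $O(\sigma^2)$. For small $\sigma$, $\nu+\mu_1$ is a probability law. We take it as the law of $\xi'$, and add $\nu$ and $\tilde\nu$ to $\mathcal U$.

For $y\in\mathbb R^d$ put $\partial=y\cdot\nabla$ and $\mathcal A_\mu\psi=\int\psi(\cdot-sy)\,\mu(ds)$. By Taylor's formula and admissibility, there is an increasing function $\eta(t)\ge t$, tending to 0 with $t$, such that
$$\|(\mathcal A_\mu-1-\tfrac12\partial^2)\psi\|_{(0)}\le|y|^2\eta(|y|)\,\|\psi\|_{(3)}\qquad(\mu\in\mathcal U).\tag{2.3}$$
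Write $\mathcal A_{\tilde\nu}-\mathcal A_\nu=(\mathcal A_{\gamma_\sigma}-1)\mathcal A_\nu+\mathcal A_{\gamma_\sigma*\mu_1}$. By (2.3) and Taylor's formula, the first term has leading part $\frac{\sigma^2}2\partial^2+(\frac{\sigma^2}4+\frac{\sigma^4}8)\partial^4$. The second term cancels it, leaving
$$\|(\mathcal A_{\tilde\nu}-\mathcal A_\nu)\psi\|_{(0)}\le C|y|^4\eta(|y|)\,\|\psi\|_{(5)}.\tag{2.4}$$

Replace the rows of $A$ one at a time. When replacing a row $a$, condition on the others. If they are dependent, $K$ has its dummy value whatever $a$ is. Otherwise let the columns of $W$ be an orthonormal basis of their kernel. Then $K$ is determined by $W^Ta$. By Lemma 2.1, $|W_\alpha|=O_*(N^{-1/2})$, and $\max|W_\alpha|\le N^{-1/4}$ except with probability $O(N^{-3})$.

Now replace the entries of $a$ one at a time. Both $\nu$ and $\tilde\nu$ dominate a common $p_0\mu_0$, so Lemma 2.2 applies to the sum over the other entries. By (2.4), an entry of $B$ costs at most $CN^{-2}\eta(N^{-1/4})$ in expectation. By (2.3), an entry of $X$ costs at most $CN^{-1}\eta(N^{-1/4})$. The total over all entries is $o(1)$. ∎

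Until the end of Section 3, all entries have law $\tilde\nu$. Dividing $A$ by a constant $b=b_N$ does not change $K$. The entries then have the form $x+\tau g/\sqrt N$, where $x=\xi'/b$ and $\tau=\sigma\sqrt N/b$. By continuity we can choose $b$ so that
$$N\,\mathbb E\min(x^2,1)+\tau^2=1.\tag{2.5}$$
Then $b\sim\sqrt N$, $\tau\to\sigma$, and $\mathbb P(|x|>r)=F(br)$ for $r\ge1$. Define
$$\varepsilon=N\mathbb E\min(|x|^3,|x|),\qquad\varepsilon'=N\mathbb E\min(|x|^3,x^2),\qquad\varepsilon_4=N\mathbb E\min(x^4,|x|).$$
Finite variance gives $cN^{-1/2}\le\varepsilon\to0$. Integrating the tail shows that
$$(\mathrm T_1)\quad\Longrightarrow\quad\varepsilon\le\varepsilon'\le CN^{-1/2}\log N,\qquad\varepsilon_4=o(N^{-1/2}).\tag{2.6}$$

Let $q$ be the density of $K$ with respect to the uniform law. We also regard $q$ as a function of an $N\times n$ matrix, through its column span. If $\gamma$ is the standard Gaussian measure on $\mathbb R^{N\times n}$, then $\Delta_m=\frac12\int|q-1|\,d\gamma$.

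The *Gaussian frame* of a random subspace is the matrix $vR$ defined as follows. The columns of $v/\sqrt N$ are a uniformly chosen orthonormal basis of the subspace. The matrix $R$ is independent of $v$ and upper triangular with positive diagonal, and $NR^TR$ is a standard Wishart matrix with $N$ degrees of freedom. By the QR decomposition of a Gaussian matrix, the Gaussian frame of $K$ has law $q\gamma$. Both $R-1$ and $R^{-1}-1$ are $O_*(N^{-1/2})$.

Let $Y^+=wR^+$ be the Gaussian frame of the $d$-dimensional kernel of the *first $m-1$ rows* of $A$. Splitting off the last column, write
$$w=(v,u),\qquad Y^+=(Y,U),\qquad Y=vR,$$
where $R$ is the upper left $n\times n$ block of $R^+$. The law of $w$ is invariant under $w\mapsto wO$ for $O\in O(d)$, and $w_\alpha=O_*(1)$ by Lemma 2.1.

For $h=(h',h_d)\in\mathbb R^n\times\mathbb R$ and $y\in\mathbb R^d$, define
$$G(h)=e^{-|h'|^2/2}\,\frac{\mathbb E|g+h_d|^n}{\mathbb E|g|^n},\qquad J_x(y)=x\nabla G(xy)-\min(x^2,1)\nabla^2G(0)y,$$
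and let $J=\mathbb E_xJ_x$ be the average over $x$ alone. The first $n$ components of $J_x(y)$ are
$$-\big(x^2G(xy)-\min(x^2,1)\big)\,y'.\tag{2.7}$$

**Lemma 2.4.** *The function $q$ belongs to $W^{1,1}(\gamma)$, and the law of $Y$ is within $C\varepsilon$ of $q\gamma$ in total variation. There are vectors $r_\alpha\in\mathbb R^d$, depending only on $w$, such that for every bounded measurable $\Phi:\mathbb R^{N\times n}\to\mathbb R^{N\times n}$,*
$$\int\langle\nabla q,\Phi\rangle\,d\gamma=m\,\mathbb E\sum_\alpha\big(J(w_\alpha)+r_\alpha\big)\cdot H_\alpha.\tag{2.8}$$
*Here, with $\Phi$ evaluated at $Y$,*
$$H=(\Phi R^{-1},0)-v\Theta,\qquad\Theta=N^{-1}\big(v^T\Phi R^{-1},\;R^{-T}\Phi^Tu\big).$$
*Moreover $\mathbb E|w_\alpha||r_\alpha|\le C\varepsilon^2/N$. Under $(\mathrm T_1)$ we also have $m\,\mathbb E(\sum_\alpha|r_\alpha|^2)^{1/2}\to0$.*

*Proof. Step 1: rotating the rows.* Let $\varphi_\tau$ be the centered normal density on $\mathbb R^d$ with covariance $\tau^2$ times the identity, and put $\varphi=\varphi_1$. Let $a$ be the last row of $A$. Given $w$, the vector $w^Ta$ has density
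$$\rho(z)=\mathbb E_x\,\varphi_\tau\Big(z-\sum_\beta x_\beta w_\beta\Big),$$
where the $x_\beta$ are independent copies of $x$. Let $\rho^\alpha$ be the same expression with the term $\beta=\alpha$ omitted. The $L^1$ gradient of $\rho$ with respect to $w_\alpha$ is
$$M_\alpha=-\mathbb E_x\big[x\nabla\rho^\alpha(\cdot-xw_\alpha)\big].$$

For a unit vector $\theta$ put $\Pi\psi(\theta)=\frac12|S^{n}|\int_{\mathbb R}\psi(s\theta)|s|^n\,ds$. If a vector has density $\psi$, the line it spans has density $\Pi\psi$ with respect to the uniform law. The map $\Pi$ is an $L^1$ contraction, also for vector-valued functions, and
$$\Pi[\varphi(\cdot-h)](e_d)=G(h).\tag{2.9}$$
If $\theta$ is the direction of $w^Ta$, then $K=w\,\theta^\perp$.

Let $\Omega$ be an antisymmetric $N\times N$ matrix. Rotating every row of $A$ by $e^{-t\Omega}$ changes $q$ to $q(e^{t\Omega}\,\cdot)$. The density of a rotated row is differentiable in $t$ in $L^1$, because of its Gaussian component and finite mean. Hence $q$ is in $W^{1,1}$ of the Grassmannian. It follows that $q\in W^{1,1}(\gamma)$, since $\mathbb E\|R^{-1}\|<\infty$ and the matrices of deficient rank have codimension at least two.

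By the product rule and the symmetry between rows, the derivative at $t=0$ is $m$ times the derivative obtained by rotating $a$ alone. That rotation replaces $w$ by $e^{t\Omega}w$ in $\rho$. So for a bounded function $f$ of the subspace,
$$\int f\,\langle\nabla q(Y),\Omega Y\rangle\,d\gamma(Y)=m\,\mathbb E\int f(w\theta^\perp)\sum_\alpha\Pi M_\alpha(\theta)\cdot(\Omega w)_\alpha\,d\theta,$$
where $d\theta$ is the uniform probability measure.

By the $O(d)$ invariance of $w$, we may set $\theta=e_d$ instead of integrating. The sum over $\alpha$ is then unchanged by $v\mapsto vO$ and does not involve $R$. The identity therefore extends to bounded functions $f(Y)$ of the frame. By linearity and dominated convergence,
$$\int\langle\nabla q,\Omega(Y)Y\rangle\,d\gamma=m\,\mathbb E\sum_\alpha\Pi M_\alpha(e_d)\cdot(\Omega(Y)w)_\alpha\tag{2.10}$$
for every antisymmetric $\Omega(Y)$ bounded by a multiple of $\|R^{-1}\|$.

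Take $\Omega=\Psi-\Psi^T$, where $\Psi=N^{-1}(1-vv^T/N)\Phi R^{-1}v^T$. Then $\Omega w=H$ and $\Omega Y=(1-vv^T/N)\Phi$. Since $q$ depends only on the span of $Y$, the left side of (2.10) is $\int\langle\nabla q,\Phi\rangle\,d\gamma$.

*Step 2: the leading term.* Put $s_0=\mathbb E\min(x^2,1)\le1/N$ and
$$\mathcal D_y\psi=-\mathbb E_x\big[x\nabla\psi(\cdot-xy)\big]-s_0(\nabla^2\psi)y.$$
Then
$$M_\alpha=\mathcal D_{w_\alpha}\varphi+s_0(\nabla^2\rho)w_\alpha+\mathcal E_\alpha,\qquad\mathcal E_\alpha=\mathcal D_{w_\alpha}(\rho^\alpha-\varphi)+s_0\nabla^2(\rho^\alpha-\rho)\,w_\alpha.$$
The middle term drops out of (2.10), because $\nabla^2\rho$ is symmetric and $w^T\Omega w$ is antisymmetric. By (2.9), $\Pi\mathcal D_y\varphi(e_d)=J(y)$. This proves (2.8), with $r_\alpha=\Pi\mathcal E_\alpha(e_d)$.

*Step 3: the remainder.* Let $\|\cdot\|'_{(k)}$ be the norm $\|\cdot\|_{(k)}$ with weight $1+|z|$. Translation by $h$ increases it by a factor of at most $1+|h|$. Use $\mathbb Ex=0$, Taylor's formula for $|x|\le1$, and the triangle inequality for $|x|>1$. This gives
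$$\big\|\mathbb E_x\psi(\cdot-xy)-\psi-\tfrac{s_0}2(y\cdot\nabla)^2\psi\big\|'_{(k)}\le C(1+|y|)^4\,\frac\varepsilon N\,\|\psi\|'_{(k+3)},\tag{2.11}$$
$$\|\mathcal D_y\psi\|_{(k)}\le C(1+|y|)^4\,\frac\varepsilon N\,\|\psi\|_{(k+3)}.$$
The second bound also holds in the weighted norms, with $\varepsilon'$ in place of $\varepsilon$.

Since $s_0^{3/2}\le C\varepsilon/N$, (2.11) also holds when $x$ is replaced by a centered normal variable of variance $s_0$. Making this replacement for each $x_\beta$ in turn changes $\rho$ into $\varphi$, by (2.5). All the intermediate sums have bounded second moment. Hence, for each $k$,
$$\|\rho-\varphi\|'_{(k)}=O_*(\varepsilon),\qquad\|\rho-\rho^\alpha\|'_{(k)}=O_*(1/N).$$
The matrix $Y$ is distributed as the Gaussian frame of the kernel obtained when the last row is Gaussian. Its distance from $q\gamma$ is therefore at most $\mathbb E\|\rho-\varphi\|_{(0)}\le C\varepsilon$.

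As $1/N\le C\varepsilon^2$, we also obtain
$$\|\mathcal E_\alpha\|_{(0)}=O_*(\varepsilon^2/N),\qquad\|\mathcal E_\alpha\|'_{(d)}=O_*(\varepsilon'^2/N).$$
By $O(d)$ invariance and the contraction property of $\Pi$,
$$\mathbb E|w_\alpha||r_\alpha|\le\mathbb E|w_\alpha|\,\|\mathcal E_\alpha\|_{(0)}\le C\varepsilon^2/N,$$
and likewise $\mathbb E(\sum|r_\alpha|^2)^{1/2}\le\mathbb E\int(\sum|\mathcal E_\alpha(z)|^2)^{1/2}dz$.

On $|z|\le L$, bound this integral using the Cauchy–Schwarz inequality and the embedding $W^{d,1}\subset L^2$. On $|z|>L$, bound the integrand by $\sum|\mathcal E_\alpha|$ and use the weight. Under $(\mathrm T_1)$, (2.6) gives
$$m\,\mathbb E\Big(\sum_\alpha|r_\alpha|^2\Big)^{1/2}\le C\big(L^{d/2}N^{-1/2}+L^{-1}\big)\log^2N.$$
This tends to zero for $L=N^{1/(d+2)}$. ∎

We record some elementary bounds. First,
$$|\Theta|\le\|R^{-1}\|\,|w^T\Phi|/N\le\|R^{-1}\|\,|\Phi|/\sqrt N.\tag{2.12}$$
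Next, $(1+|h'|^2)G(h)$ and each derivative of $G$ are bounded by a multiple of
$$G^*(h)=(1+|h|)^ne^{-|h'|^2/4}.$$
A uniform unit vector satisfies $\mathbb P(|\theta'|\le s)\le Cs^n$. So the mean of $G^*$ over any sphere centered at 0 is at most $C$. Conditioning on $|w_\alpha|$, we obtain for real numbers $|x|,|\tilde x|\ge1$
$$\mathbb E\,G^*(xw_\alpha)\le C,\qquad\mathbb E\,G^*(xw_\alpha)G^*(\tilde xw_\alpha)\le C\min(|x|,|\tilde x|)^n,\qquad\mathbb E|w_\alpha||J_x(w_\alpha)|\le C|x|.\tag{2.13}$$
Finally, $G$ is even, so for each fixed $L$,
$$|J_x(y)|\le C_L\,x^4(1+|y|)^C\qquad(|x|\le L).\tag{2.14}$$

**Lemma 2.5.** *Assume $(\mathrm T_1)$, and put $k(y)=\mathbb E_x[x^2G(xy);\,|x|>1]\ge0$. Uniformly over measurable $\Phi$ with $|\Phi|\le1$,*
$$\int\langle\nabla q,\Phi\rangle\,d\gamma=-m\,\mathbb E\sum_\alpha k(w_\alpha)\,v_\alpha\cdot(\Phi R^{-1})_\alpha+o(1).\tag{2.15}$$
*Consequently, for any measurable $\lambda:\mathbb R^n\to[0,1]$, with $\nabla_\alpha$ the gradient in the $\alpha$-th row,*
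$$\int\Big(\sum_\alpha\lambda(Y_\alpha)^2|\nabla_\alpha q|^2\Big)^{1/2}d\gamma\le m\,\mathbb E\,\|R^{-1}\|\Big(\sum_\alpha\lambda(Y_\alpha)^2|v_\alpha|^2k(w_\alpha)^2\Big)^{1/2}+o(1).\tag{2.16}$$

*Proof.* By (2.12)–(2.14), the term $v\Theta$ contributes at most $C\sqrt N(\varepsilon_4+\varepsilon^2)$ to (2.8). Paired with $(\Phi R^{-1},0)$, the vectors $r_\alpha$ contribute $o(1)$, by Lemma 2.4 and the independence of $R$ and $w$. By (2.7) and (2.14), the first $n$ components of $J(w_\alpha)$ equal $-k(w_\alpha)v_\alpha+O_*(\varepsilon_4/N)$. This last error contributes at most $C\sqrt N\varepsilon_4$. Now (2.6) gives (2.15).

For (2.16), take the supremum over $\Phi_\alpha=\lambda(Y_\alpha)\Psi_\alpha$ with $|\Psi|\le1$. ∎

A probability measure $\mu$ on a Riemannian manifold satisfies the *$L^1$ Poincaré inequality* with constant $C_0$ if
$$\int\Big|f-\int f\,d\mu\Big|\,d\mu\le C_0\int|\nabla f|\,d\mu$$
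for all bounded locally Lipschitz $f$. Bobkov and Houdré [12] proved that every power $\mu^{\otimes l}$, with the product metric, then satisfies it with an absolute multiple of $C_0$. The inequality extends to $W^{1,1}$ functions by approximation.

**Lemma 2.6.** *The $L^1$ Poincaré inequality holds for all powers of each of the following measures, with a constant independent of the power:*

*(a) the standard Gaussian measure on $\mathbb R$;*

*(b) the standard Gaussian measure conditioned on a fixed shell $\{1<|y|<L\}$, in a fixed dimension at least two;*

*(c) the standard Gaussian measure on $\mathbb R^n\setminus\{0\}$, $n\ge2$, with the metric $|dy|/\lambda(y)$, where $\lambda(y)=|y|/(1+|y|)$.*

*Proof.* By [12] it suffices to treat one factor. Case (a) is classical. Case (b) is the usual Poincaré inequality on a bounded connected smooth domain.

In (c) the length of the gradient is $\lambda|\nabla f|$. Write the Gaussian vector as $r\theta$, let $p$ be the density of $r$, and let $r'$ be independent and uniform on $[1,2]$. The probability that $s$ lies between $r$ and $r'$ is at most $C\min(s,1)\,p(s)$. Integrating along rays gives
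$$\mathbb E|f(r\theta)-f(r'\theta)|\le C\,\mathbb E\,(\lambda|\nabla f|)(r\theta).$$
The Poincaré inequality on $\{1<|y|<2\}$ bounds $\mathbb E|f(r'\theta)-\mathbb Ef(r'\theta)|$ by a multiple of the same quantity. ∎

We can now prove the first half of the theorem.

*Proof of sufficiency in Theorem 2.1.* Assume $(\mathrm T_n)$. For $n=1$, combine Lemma 2.6(a) with (2.16), taking $\lambda=1$. By (2.13), the variable $|v_\alpha|x^2G(xw_\alpha)\le C|x|G^*(xw_\alpha)$ has $L^2$ norm at most $C|x|^{3/2}$ when $|x|>1$. Minkowski's inequality gives
$$\Delta_m\le CN^{3/2}\,\mathbb E\big[|x|^{3/2};\,|x|>1\big]+o(1)=o(1).$$

For $n\ge2$, use Lemma 2.6(c). We have $\lambda(Y_\alpha)\le\|R\||v_\alpha|$ and
$$|v_\alpha|^2k(w_\alpha)\le C\,\mathbb E_x\big[G^*(xw_\alpha);\,|x|>1\big].$$
Split this expectation at $|x|=N^{1/n}$. For the lower range, use Jensen's inequality and the second bound in (2.13). For the upper range, bound the $\ell^2$ norm over $\alpha$ by the $\ell^1$ norm and use the first bound in (2.13). Then (2.16) gives
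$$\Delta_m\le C\Big(N^3F(b)^2+N^3\int_1^{N^{1/n}}r^{n-1}F(br)^2\,dr\Big)^{1/2}+CN^2F(bN^{1/n})+o(1).\tag{2.17}$$

Condition $(\mathrm T_1)$ gives $F(br)=o(N^{-3/2}r^{-3})$ uniformly in $r\ge1$. This makes every term $o(1)$ when $n\le5$. When $n=6$ it handles every term except the integral term, which is at most $C\int_b^{b^2}s^5F(s)^2ds=o(1)$.

When $n\ge7$, put $p=4n/(n+2)$, so that $n>2p$ and $p(1+2/n)=4$. The integral term is $o(N^{3-p+(n-2p)/n})=o(1)$. The last tail term is $o(N^{2-p/2-p/n})=o(1)$. ∎

## 3. The loss of universality for heavier tails

In this section we assume $\Delta_m\to0$ and derive $(\mathrm T_n)$. By Lemma 2.4, the law of $Y$ is then within $o(1)$ of $\gamma$.

For a smooth field $\Phi$, bounded together with its derivative, put $\operatorname{div}_\gamma\Phi=\operatorname{div}\Phi-\langle Y,\Phi\rangle$. If $|\operatorname{div}_\gamma\Phi|\le C$ uniformly in $N$, Gaussian integration by parts gives
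$$\int\langle\nabla q,\Phi\rangle\,d\gamma=-\int(q-1)\operatorname{div}_\gamma\Phi\,d\gamma\longrightarrow0.\tag{3.1}$$
As in Stein's method, we test this relation on well chosen fields. The first field acts on rows of ordinary length, and the second on very short rows.

**Lemma 3.1.** *If $\Delta_m\to0$, then $(\mathrm T_1)$ holds.*

*Proof.* Suppose that $(\mathrm T_1)$ fails.

*Step 1: choice of dimensions.* Put $a=N\,\mathbb E[x^4;\,|x|\le3]$. We claim that along a sequence of values of $N$,
$$a\ge cN^{-1/2},\qquad\varepsilon^2=o(a),\qquad N\,\mathbb E\big[|x|;\,|x|>L\big]\le Ca/L\quad(L\ge3).\tag{3.2}$$
Let $a_j=4^j\,\mathbb P(2^j<|\xi'|\le2^{j+1})$ for $j\ge0$. Then $a_j\to0$ and $\limsup2^ja_j>0$.

If $2^{3j/4}a_j$ is bounded, take any large $j_0$ with $a_{j_0}\ge c2^{-j_0}$. Otherwise take a large $j_0$ at which $2^{3j/4}a_j$ exceeds 1 and all its earlier values. In either case, let $j$ maximize $a_j$ over $j\ge j_0$, and put $N=4^j$.

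Then $a\ge ca_j\ge c2^{-j}$, and $a_i\le a_j$ for $i\ge j$. These facts give the first and third claims. Also
$$\varepsilon\le C\Big(2^{-j}+\sum_i2^{-|i-j|}a_i\Big).$$
In the first case this is $O(2^{-3j/4})$. In the second case $a_i\le2^{3(j-i)/4}a_j$ for $i\le j$, so it is $O(a_j)$. Either way $\varepsilon^2=o(a)$.

*Step 2: a law of large numbers.* By $O(d)$ invariance, $N^{-1}\sum e^{it\cdot w_\alpha}$ has the same law as $N^{-1}\sum e^{i|t|Y_{\alpha1}/R_{11}}$. The latter tends to $e^{-|t|^2/2}$ in probability. Since $w_\alpha=O_*(1)$, it follows that
$$\mathbb E\Big|N^{-1}\sum_\alpha f(w_\alpha)-\int f\varphi\Big|\to0,\tag{3.3}$$
uniformly over $f$ such that $|f|+|\nabla f|$ is bounded by a fixed polynomial.

*Step 3: the test field.* Let $\mathbf g$ be standard normal in $\mathbb R^n$. Choose a nonzero $\kappa\in C_c^\infty(0,\infty)$, nonnegative on $(0,1]$ and nonpositive on $[1,\infty)$, with $\mathbb E\,\kappa(|\mathbf g|)|\mathbf g|^2=0$. Put
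$$h(y)=\kappa(|y|)\,y,\qquad s(y)=\operatorname{div}h(y)-y\cdot h(y),\qquad S=N^{-1/2}\sum_\alpha s(Y_\alpha),$$
$$\chi=(1+S^2)^{-1},\qquad\Phi_\alpha=N^{-1/2}\chi\,h(Y_\alpha).$$
Then $|\Phi|\le C$, and
$$\operatorname{div}_\gamma\Phi=\chi S-2\chi^2S\,N^{-1}\sum_\alpha(h\cdot\nabla s)(Y_\alpha)$$
is uniformly bounded. So (3.1) applies. Under $\gamma$, the variable $S$ is centered and has bounded variance. Hence $\mathbb E\chi\ge c$.

We now evaluate (2.8) for this field. We have $(\Phi R^{-1})_\alpha=N^{-1/2}\chi\,\kappa(|Y_\alpha|)v_\alpha$, and so, by (2.12),
$$|H_\alpha|\le CN^{-1/2}(1+\|R^{-1}\|)\,|w_\alpha|.$$
The vectors $r_\alpha$ therefore contribute $O(\sqrt N\varepsilon^2)=o(\sqrt Na)$. Fix $L\ge3$. By (2.13) and (3.2), the part of $J$ coming from $|x|>L$ contributes at most $C\sqrt Na/L$, with $C$ independent of $L$.

The part of $J(w_\alpha)$ coming from $|x|\le L$ is $O_*(a/N)$, by (2.14) and (3.2), with constants depending on $L$. When applying (3.3) we may replace $Y_\alpha$ by $v_\alpha$, since they differ by $O_*(N^{-1/2})$. The choice of $\kappa$ then gives
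$$N^{-1/2}w^T\Phi=\chi\,N^{-1}\sum_\alpha w_\alpha h(Y_\alpha)^T\to0$$
in probability, and this matrix is bounded. By (2.12), $\sqrt N\Theta\to0$ in $L^2$. So the pairing of this part of $J$ with $v\Theta$ contributes $o(\sqrt Na)$.

For the remaining pairing use (2.7). The functions $x^{-4}\big(x^2G(xy)-\min(x^2,1)\big)$ of $y$, for $0<|x|\le L$, satisfy the polynomial bounds required in (3.3). This pairing therefore contributes
$$-m\sqrt N\;\mathbb E\chi\;\mathbb E\big[\Gamma(x);\,|x|\le L\big]+o(\sqrt Na),$$
where
$$\Gamma(x)=x^2(1+x^2)^{n/2}\,\mathbb E\Big[\kappa(|\mathbf g|)|\mathbf g|^2\big(e^{-x^2|\mathbf g|^2/2}-e^{-x^2/2}\big)\Big].$$
Here we have used $\mathbb E\,\kappa(|\mathbf g|)|\mathbf g|^2=0$ to change the subtracted constant. The integrand is nonnegative by the sign pattern of $\kappa$. Thus $\Gamma\ge0$, and $\Gamma(x)\ge cx^4$ for $|x|\le3$. Altogether,
$$\int\langle\nabla q,\Phi\rangle\,d\gamma\le-\sqrt Na\,\big(c-C/L-o(1)\big).$$
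For large $L$ this contradicts (3.1) and (3.2). ∎

Let $j_N=\lfloor\log_2N^{1/n}\rfloor$. For $0\le j\le j_N$ put
$$\pi_j=\mathbb P(2^j<|x|\le2^{j+1}),\qquad\ell_j=N^{3/2}2^{jn/2}\pi_j,\qquad\ell=\Big(\sum_j\ell_j^2\Big)^{1/2}.$$

**Lemma 3.2.** *If $\Delta_m\to0$, then $\ell\to0$.*

*Proof.* By Lemma 3.1 we may use Lemma 2.5. We need only consider those $N$ for which $\ell>0$.

*Step 1: resampling rows of $Y^+$.* We have $\mathbb E|Y^+_\alpha|^2=d\ge2$ and $Y^+_\alpha=O_*(1)$. So for a large fixed $L\ge2$, the shell $\mathcal S=\{1<|y|<L\}\subset\mathbb R^d$ satisfies $\mathbb P(Y^+_\alpha\in\mathcal S)\ge c$. The set $I=\{\alpha:Y^+_\alpha\in\mathcal S\}$ therefore has
$$\mathbb P(|I|\ge cN)\ge c.\tag{3.4}$$

Let $q^+$ be the density of $Y^+$ with respect to Gaussian measure. Apply (2.16) to $q^+$, that is, with $(m-1,n+1)$ in place of $(m,n)$, taking $\lambda=\mathbf 1_{\mathcal S}$. In the notation of that application, $\lambda(Y_\alpha)\neq0$ forces $|v_\alpha|\ge1/\|R\|$. The Gaussian factor in $G$ then bounds $x^2G(xw_\alpha)$, uniformly in $x$, by a polynomial in $\|R\|$ and $|w_\alpha|$. The right side of (2.16) is thus at most $CN^{3/2}F(b)+o(1)=o(1)$.

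Now condition on $I$ and on the rows outside $I$, and apply Lemma 2.6(b) to $q^+$. It follows that the law of $Y^+$ changes by $o(1)$ in total variation if the rows in $I$ are resampled independently from the Gaussian law conditioned on $\mathcal S$.

*Step 2: the test field.* Put $\omega_j=(\ell_j/\ell)(2^{jn}/N)^{1/2}$. Then
$$0\le\omega_j\le1,\qquad N\sum_j2^{-jn}\omega_j^2=1,\qquad N\omega_j2^{jn}\pi_j=\ell\,\omega_j^2.\tag{3.5}$$
Choose a nonnegative $\kappa\in C_c^\infty(1/2,1)$ equal to 1 on $[0.6,0.8]$. For $y\in\mathbb R^n$ define
$$h(y)=\sum_j\omega_j\kappa(2^j|y|)\,y,\qquad s(y)=\operatorname{div}h(y)-y\cdot h(y),$$
and put
$$S=\sum_\alpha s(Y_\alpha),\qquad Q=\sum_{\alpha,j}\frac{\omega_j^2}{(1+4^j|Y_\alpha|^2)^{n}},\qquad\chi=\frac1{1+S^2+Q},\qquad\Phi_\alpha=\chi\,h(Y_\alpha).$$

The annuli $1/2<2^j|y|<1$ are disjoint, and on the $j$-th one $|s|+|y\cdot\nabla s|\le C\omega_j$. Consequently the three sums
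$$\sum_\alpha|h(Y_\alpha)|^2,\qquad\sum_\alpha h(Y_\alpha)\cdot\nabla_\alpha S,\qquad\sum_\alpha h(Y_\alpha)\cdot\nabla_\alpha Q$$
are bounded in modulus by $CQ$. Hence $|\Phi|$ and $|\operatorname{div}_\gamma\Phi|$ are uniformly bounded.

Under $\gamma$ the terms of $S$ are independent and centered, so (3.5) gives $\int(S^2+Q)\,d\gamma\le C$. Thus $1/\chi$ is bounded in probability, also under the law of $Y$. By (3.1) and (2.15),
$$m\,\mathbb E\Big[\chi\sum_{\alpha,j}\omega_j\,\kappa(2^j|Y_\alpha|)\,|v_\alpha|^2k(w_\alpha)\Big]\to0.\tag{3.6}$$
Every term here is nonnegative.

*Step 3: a lower bound for (3.6).* The event $\|(R^+)^{-1}-1\|\le1/(10L)$ has probability tending to one. On this event, suppose that $\alpha\in I$ and $0.6\le2^j|Y_\alpha|\le0.8$. Then $|U_\alpha|\ge0.6$, so $|u_\alpha|\ge1/2$. Also $1/2\le2^j|v_\alpha|\le1$, because $v=YR^{-1}$. Jensen's inequality gives $G(y)\ge c|y_d|^ne^{-|y'|^2/2}$, and therefore
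$$|v_\alpha|^2k(w_\alpha)\ge c\,2^{jn}\pi_j.$$
By (3.5), on this event $m$ times the double sum in (3.6) is at least $c\,\ell\,Q'$, where
$$Q'=\sum_{\alpha\in I}\sum_j\omega_j^2\,\mathbf 1\{0.6\le2^j|Y_\alpha|\le0.8\}.$$

After the resampling of Step 1, and given $I$, the variable $Q'$ is a sum of independent terms in $[0,1]$. Its mean is at least $c|I|\sum_j2^{-jn}\omega_j^2=c|I|/N$. The Paley–Zygmund inequality and (3.4) give $\mathbb P(Q'\ge c)\ge c$. By Step 1 the same holds without resampling. Since $1/\chi$ is bounded in probability, the left side of (3.6) is at least $c\ell$. Hence $\ell\to0$. ∎

*Proof of necessity in Theorem 2.1.* For $n\le5$ this is Lemma 3.1.

Let $n\ge7$, $p=4n/(n+2)$ and $t_N=b_N2^{j_N}$. Then $t_N^p\asymp N^2$. Lemma 3.2, used for the last three values of $j$, gives
$$t_N^p\,\mathbb P(t_N/4<|\xi|\le2t_N)\to0.$$
For large $N$ we have $t_{N+1}\le3t_N$. So every large $t$ satisfies $t\le t_N\le3t$ for some $N$. Hence $t^p\,\mathbb P(t<|\xi|\le2t)\to0$. Summing over dyadic intervals gives $(\mathrm T_n)$.

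Let $n=6$ and $s_j=2^jb$. Then $\ell_j\asymp s_j^3\pi_j$. Using $(\mathrm T_1)$ for the tail beyond $s_{j_N+1}$, we get
$$s_j^3F(s_j)\le C\sum_{i=j}^{j_N}8^{j-i}\ell_i+8^{j-j_N}o(1)\qquad(0\le j\le j_N).$$
Young's convolution inequality and Lemma 3.2 give $\sum_{j\le j_N}s_j^6F(s_j)^2\to0$. Thus $\int_b^{bN^{1/6}}s^5F(s)^2ds\to0$. Since $b\sim\sqrt N$, the same integral over $[t,t^{5/4}]$ tends to zero as $t\to\infty$. Four intervals of this form cover $[t,t^2]$, which proves $(\mathrm T_6)$. ∎

**Example 1.** Let $\xi$ have a standardized Student distribution with $\vartheta>2$ degrees of freedom, so that $F(t)\asymp t^{-\vartheta}$. If $\vartheta\le3$, universality in total variation fails for every $n$. If $\vartheta\ge4$, it holds for every fixed $n$. For $3<\vartheta<4$ it holds exactly when $n<2\vartheta/(4-\vartheta)$. With $\vartheta=7/2$, for instance, (1.2) is asymptotically correct for 13 columns and not for 14.

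## 4. The joint distribution of the solution of a random linear system

Consider the system
$$Bz=\mathbf b-X\mathbf u,\tag{4.1}$$
where $X$ now has $k$ columns and $\mathbf u\in\mathbb R^k$ is a deterministic vector of parameters. Put $\beta=(1+|\mathbf u|^2)^{1/2}$. For Gaussian coefficients, Girko found that each $z_i$ is Cauchy of width $\beta$ (see [1, Section 4]). For rotationally invariant coefficients, Feinberg [1, Theorem 4.2] obtained the joint density
$$P(z;\mathbf u)=\frac{\Gamma(\frac{m+1}2)}{\pi^{(m+1)/2}}\,\frac{\beta}{(\beta^2+z^Tz)^{(m+1)/2}}.\tag{4.2}$$
Theorem 2.1 decides when this formula persists for independent coefficients. The number of parameters is unrestricted.

**Theorem 4.1.** *Let all entries of $B$, $X$ and $\mathbf b$ be independent copies of $\xi$, which has mean 0, variance 1 and a law with nonzero absolutely continuous part. Let $k$ and $\mathbf u$ depend on $m$ in any way. The total variation distance between the law of $z$ and (4.2) tends to zero if and only if $t^3\,\mathbb P(|\xi|>t)\to0$.*

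*Proof.* The entries of $(\mathbf b-X\mathbf u)/\beta$ are independent. Each has the form $\sum c_i\xi_i$, with $\sum c_i^2=1$ and $\xi_i$ independent copies of $\xi$.

The laws of all such sums form an admissible family. Indeed, for any $\delta>0$, split $\xi$ into a bounded centered variable and a centered variable of variance at most $\delta$. The sum then splits into a variable with fourth moment at most $C_\delta$ and one with variance at most $\delta$.

Now apply Theorem 2.1, with $n=1$, to $z/\beta$. ∎

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, suppose that $t^3\,\mathbb P(|\xi|>t)\to0$. Then the vector of all $m$ signs of the $z_i$ is within $o(1)$, in total variation, of the uniform law on $\{-1,1\}^m$. Moreover, for each $t>0$,*
$$\mathbb P\Big(m^{3/2}\min_i|z_i|>t\,|z|\Big)\to e^{-t\sqrt{2/\pi}}.$$

*Proof.* It suffices to check both statements under (4.2). There $z/|z|$ is distributed as $\mathbf g/|\mathbf g|$, with $\mathbf g$ standard normal in $\mathbb R^m$. The signs of $\mathbf g$ are uniform, $|\mathbf g|/\sqrt m\to1$ in probability, and $\mathbb P(|g_1|>t/m)^m\to e^{-t\sqrt{2/\pi}}$. ∎

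## References

[1] J. Feinberg, *On the universality of the probability distribution of the product $B^{-1}X$ of random matrices*, arXiv:math/0204312.

[2] P. C. B. Phillips, *Spherical matrix distributions and Cauchy quotients*, Statist. Probab. Lett. 8 (1989), 51–53.

[3] V. L. Girko, *Theory of Linear Algebraic Equations with Random Coefficients*, Allerton, New York, 1996. For the arctangent law under Lindeberg's condition see Random Oper. Stoch. Equ. (2018), doi:10.1515/rose-2018-0010.

[4] H. H. Nguyen and V. H. Vu, *Normal vector of a random hyperplane*, arXiv:1604.04897.

[5] A. Lytova and K. Tikhomirov, *On delocalization of eigenvectors of random non-Hermitian matrices*, arXiv:1810.01590.

[6] D. Chafaï, D. García-Zelada and Y. Y. Xu, *On the spectral radius of the ratio of Girko matrices*, arXiv:2510.18669.

[7] G. Vianna, *Hard-edge determinant fields and second-moment universality for random matrix ratios*, arXiv:2608.27641.

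[8] D. Donoho and J. Jin, *Higher criticism for detecting sparse heterogeneous mixtures*, Ann. Statist. 32 (2004), 962–994.

[9] M. Rudelson and R. Vershynin, *Small ball probabilities for linear images of high-dimensional distributions*, Int. Math. Res. Not. (2015), 9594–9617.

[10] M. Talagrand, *An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities*, Proc. Amer. Math. Soc. 104 (1988), 905–909.

[11] L. Erdős and H.-T. Yau, *A Dynamical Approach to Random Matrix Theory*, Amer. Math. Soc., 2017.

[12] S. G. Bobkov and C. Houdré, *Isoperimetric constants for product probability measures*, Ann. Probab. 25 (1997), 184–205.
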